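\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}
\newtheorem{result}{Result}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\lo}{\underline{\pi}}
\newcommand{\rl}{\underline{r}}
\newcommand{\rh}{\bar{r}}

\title{Token pre-commitments in General Lotto games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forces stationed in plain view lose the protection of unpredictability. In a General Lotto game with common valuations, a public pre-commitment to a battlefield is known to pay only if it exceeds the opponent's entire budget. This paper asks when a \emph{token}, an arbitrarily small amount of resources, can pay instead. Let $\gamma$ be the budget ratio, and let $\kappa$ be the largest ratio of the two players' values for a battlefield divided by the smallest. We find an explicit threshold $K(\gamma)$, equal to $3$ for equal budgets. If $\kappa<K(\gamma)$, every sufficiently small pre-commitment is harmful, whatever the number and sizes of the battlefields. Games with at most three battlefields show that this is sharp for every $\gamma$. For a player outnumbered at least two to one, the same threshold governs pre-commitments of all sizes. We then allow repeated pre-commitments on divisible battlefields, where either player may start the battle before any round. Below the threshold, no schedule of sufficiently small total size is self-enforcing. In every game above it, schedules of arbitrarily small total size approximate any division of the battlefields that both players strictly prefer to their worst equilibrium, and leave almost nothing to fight over.
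\end{abstract}

\section{Introduction}

Much of the force that is displayed in adversarial settings is too small to decide a fight. A few troops are posted on a disputed border, or a firm opens a single outlet in a contested market. The rival could overcome such a presence at little cost. Whether it does so depends on what its resources are worth elsewhere, so the question is one of competitive resource allocation.

Paarporn, Chandan, Kovenock, Alizadeh and Marden \cite{source} model displays of force as public pre-commitments in a General Lotto game. They show that under common valuations a weaker player never gains, and that a beneficial pre-commitment to a single battlefield must exceed the opponent's whole budget. In a family of two-battlefield games with opposed valuations, they find beneficial pre-commitments that the opponent could afford to match.

This contrast suggests asking how little force needs to be shown. Can an arbitrarily small pre-commitment be beneficial? If so, how much must the players disagree about the battlefields, and how much can tokens achieve? We answer these questions for every budget ratio and any number of battlefields.

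\subsection{Background on General Lotto games}

Players $A$ and $B$ have budgets $X_A=1$ and $X_B=\gamma>0$, and contest the battlefields $\cB=\{1,\dots,n\}$. Each chooses a random nonnegative allocation whose expected total is within its budget. The player $i$ that allocates more to battlefield $b$ earns $v_{i,b}>0$. We write
\[
a_b=v_{A,b},\qquad r_b=\frac{v_{B,b}}{v_{A,b}},\qquad \rl=\min_b r_b,\qquad \rh=\max_b r_b,\qquad \kappa=\rh/\rl,
\]
and call $\kappa$ the \emph{spread} of the game. The valuations are proportional exactly when $\kappa=1$. For a set $S$ we write $a_S=\sum_{b\in S}a_b$, and similarly $p_S$ below.

\subsection{The model of pre-commitments}\label{sec:model}

We use the three stages of \cite{source}.
\begin{enumerate}
\item Player $B$ picks a nonempty set $P\subseteq\cB$ and publicly places $p_b\ge0$ on each $b\in P$. The \emph{size} of this pre-commitment is $p=p_P\le\gamma$.
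\item Player $A$ publicly \emph{matches} a set $M\subseteq P$ with $p_M\le1$. It pays $p_M$ and takes $M$. It \emph{withdraws} from $W=P\setminus M$, which goes to $B$.
\item A General Lotto game with budgets $1-p_M$ and $\gamma-p$ is played on $R=\cB\setminus P$. If $B$ has no budget left, it wins nothing there.
\end{enumerate}
Player $A$ responds so as to maximize its total payoff. The \emph{gain} of the pre-commitment is $B$'s total payoff minus its equilibrium payoff in the \emph{nominal} game, which has no pre-commitment. A pre-commitment is \emph{beneficial} if its gain is positive. All Lotto games in Theorems \ref{thm:token} and \ref{thm:weak} have unique equilibrium payoffs, so those results involve no equilibrium selection.

\subsection{Overview of contributions}

Our results are expressed through the function
\begin{equation}\label{eq:K}
K(\gamma)=\begin{cases}
\dfrac{2-2\gamma-\gamma^2}{\gamma(2-3\gamma)}, & 0<\gamma\le\frac12,\\[2mm]
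3, & \frac12\le\gamma\le3-\sqrt3,\\[1mm]
\dfrac{\gamma^2}{2(\gamma-1)}, & 3-\sqrt3\le\gamma\le2,\\[2mm]
\gamma-\sqrt{\gamma^2-2\gamma}, & \gamma\ge2.
\end{cases}
\end{equation}
It is continuous and nonincreasing, with limits $\infty$ and $1$. For example, $K(1/4)=4.6$, $K(1)=3$, $K(2)=2$ and $K(4)\approx1.17$.

\vspace{1mm}\noindent{\bf Scenario 1 -- A single pre-commitment.} Here the model is exactly that of Section \ref{sec:model}.

\begin{result}
If $\kappa<K(\gamma)$, every sufficiently small pre-commitment has negative gain, where ``sufficiently small'' depends only on $\kappa$ and $\gamma$. The number $K(\gamma)$ cannot be increased for any $\gamma$. If $\gamma\le1/2$ and $\kappa\le K(\gamma)$, no pre-commitment of any size is beneficial.
\end{result}

Theorems \ref{thm:token} and \ref{thm:weak} give the details. Two mechanisms produce the threshold. For $\gamma\le3-\sqrt3$, the token deters $A$ from a battlefield that $B$ values relatively highly. For larger $\gamma$ the token is bait: $B$ wants it matched, because equal losses improve the budget ratio of the stronger side. For $\gamma\le1/2$ the threshold is also attained by pre-commitments of size zero, which give a battlefield away.

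\vspace{1mm}\noindent{\bf Scenario 2 -- Gradual pre-commitments.} The gains in the examples behind Result 1 are small, and the examples are specially built. We therefore let $B$ pre-commit repeatedly, on pieces of the battlefields of an arbitrary game. Before each round, the players simultaneously decide whether to start the battle, and either one can do so. Promises about later rounds are not binding.

\begin{result}
If $\kappa<K(\gamma)$, no schedule of pre-commitments of sufficiently small total size is self-enforcing. If $\kappa>K(\gamma)$, self-enforcing schedules of arbitrarily small total size approximate every division of the battlefields that both players strictly prefer to their worst nominal equilibrium. For a fixed small bound on the total size, leaving only a fraction $\varepsilon$ of the battlefields to the final battle takes $\Theta(\log(1/\varepsilon))$ rounds.
\end{result}

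Thus, away from the boundary $\kappa=K(\gamma)$, tokens can sustain either none or almost all of the gains from avoiding the battle. Only $\gamma$ and $\kappa$ decide which (Theorem \ref{thm:gradual}).

\subsection{Related literature}

The closest work is \cite{source} and its precursor \cite{hand}. Their results on the two-player game concern common valuations and one family of two-battlefield games, and the beneficial pre-commitments they exhibit in that game all make $A$ withdraw. Chandan et al.\ \cite{concession} show that conceding budget or value never helps in the standard two-player Lotto game, although conceding value can help when two players face a common adversary. Theorem \ref{thm:weak} shows that asymmetric valuations can replace the third player. That an additional market can hurt a competitor is familiar in oligopoly theory \cite{bgk}.

Other ways of moving early include pre-allocations that can later be reinforced \cite{reinforce}, signals about a private budget \cite{capabilities}, and commitment to a whole allocation in the lottery Blotto game \cite{liu}. See \cite{survey} for a recent survey. The only outside result used in our proofs is the equilibrium characterization of Kovenock and Roberson \cite{kr}.

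Scenario 2 borrows two ideas. The first is to split an unenforceable exchange into small steps, which goes back to Schelling \cite{schelling} and is developed in \cite{marx,pitchford}. The second, due to Beno\^it and Krishna \cite{bk}, is that a reward at the end of a finite game can support cooperation long before the end. Our contribution there is to determine when a token can create such a reward, and to show that a reward created on two extreme battlefields can be carried to any game containing them.

\section{A single pre-commitment}

We first bound the sensitivity of equilibria to the budget ratio. We then compare the first-order costs and benefits of a token.

\subsection{Primer on equilibria and their sensitivity}

For $t>0$ let
\[
w(t)=\begin{cases}t/2,&t\le1,\\ 1-1/(2t),&t\ge1,\end{cases}
\qquad f(t)=tw'(t)=\tfrac12\min\{t,1/t\}.
\]
With $x^+=\max\{x,0\}$, these functions satisfy
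\begin{equation}\label{eq:elem}
t(1-w(t))\le\tfrac12,\qquad tf(t)\le\tfrac12,\qquad tw(t)-tf(t)=(t-1)^+ .
\end{equation}
For a nonempty set $S$ of battlefields and $s>0$, put $t_b=sr_b$ and
\begin{gather*}
D_S(s)=\sum_{b\in S}a_bf(t_b),\qquad N_S(s)=\sum_{b\in S}a_bt_bf(t_b),\qquad g_S=N_S/D_S,\\
U_S(s)=\sum_{b\in S}a_bw(t_b),\qquad V_S(s)=\sum_{b\in S}a_br_bw(t_b).
\end{gather*}
We omit $S$ when it is clear.

\begin{fact}[Kovenock and Roberson \cite{kr}]\label{fact:kr}
Consider the Lotto game on $S$ in which $B$'s budget is $y>0$ times $A$'s. Its equilibrium payoff pairs for $(A,B)$ are exactly the pairs $(a_S-U_S(s),V_S(s))$ with $g_S(s)=y$. In such an equilibrium, $B$ wins battlefield $b$ with probability $w(t_b)$.
\end{fact}

The equation $g_S(s)=y$ also appears as \cite[Eq.~(3.1)]{vu}. We refer to a solution $s$ as an equilibrium. The number $g$ is the mean of the $t_b$ under the weights $q_b=a_bf(t_b)/D$. Hence an equilibrium exists, and it satisfies
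\begin{equation}\label{eq:trange}
y/\kappa\le t_b\le\kappa y\qquad(b\in S).
\end{equation}
The equilibria for the ratio $\gamma$ are the zeros of
\[
\Phi_S(s)=N_S-\gamma D_S=\sum_{b\in S}a_b(t_b-\gamma)f(t_b).
\]

A dot denotes $s\,\frac{d}{ds}$. Let $H=\{b\in S:t_b>1\}$, and define
\[
q=\sum_{b\in H}q_b,\qquad \eta=\sum_{b\in H}q_b\frac{t_b}{g},\qquad \delta=\eta-q,\qquad h=\frac{s\rh}{g}.
\]
Direct differentiation gives
\begin{equation}\label{eq:der}
\dot U=D,\quad \dot V=\frac Ns,\quad \frac{\dot D}{D}=1-2q,\quad \frac{\dot N}{N}=2(1-\eta),\quad e:=\frac{\dot g}{g}=1-2\delta,\quad \frac{\dot h}{h}=2\delta .
\end{equation}
At the finitely many \emph{kinks}, where some $t_b=1$, these are left derivatives. The right derivatives use $H=\{b\in S:t_b\ge1\}$, and our bounds hold for both choices. A small elasticity $e$ means that a small change of budgets moves the equilibrium a long way. Define
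\[
K_0(y)=K(\min\{y,\tfrac12\}),\qquad \rho_k(h)=\frac{2(k-h)(h-1)}{k-1}\quad(k>1).
\]
Note that $K\le K_0$, and that $\rho_k(h)$ is strictly increasing in $k$ when $h>1$.

\begin{lemma}\label{lem:e}
Let $k>1$, and suppose $r_b\in[\rh/k,\rh]$ for all $b\in S$.
\begin{enumerate}
\item[(a)] We have $h\in[1,k]$ and $0\le2\delta\le\rho_k(h)/h$. The upper bound is attained if $S$ consists of two battlefields with ratios $\rh/k$ and $\rh$, and $s\rh/k<1<s\rh$.
\item[(b)] If $k\le K_0(y)$, there is $\theta=\theta(k,y)\in[0,1]$ such that
\[
e\ge1-\theta/h\quad\text{and}\quad e\ge1/3\qquad\text{whenever } g(s)\le y.
\]
If $k<K_0(y)$, then $\theta<1$.
\item[(c)] If $k\le K_0(y)$, then $\{s:g(s)\le y\}$ is an interval $(0,s_y]$ on which $g$ increases strictly. In particular, the equilibrium is unique for every budget ratio up to $y$. This remains true for all pairs $(k',y')$ close enough to $(k,y)$.
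\end{enumerate}
\end{lemma}

\begin{proof}
(a) The numbers $\ell_b=t_b/g$ lie in $[h/k,h]$ and have mean $1$, so $h\in[1,k]$. The sum $\delta=\sum_Hq_b(\ell_b-1)$ runs over the largest $\ell_b$, so it is nonnegative. It is at most the mean of $(\ell_b-1)^+$. Bounding this convex function by its chord on $[h/k,h]$ gives
\[
\delta\le(h-1)\frac{1-h/k}{h-h/k}=\frac{\rho_k(h)}{2h},
\]
with equality in the stated case.

(b) If $H$ is empty, then $e=1$. Otherwise $s\rh\ge1$, so $h\ge1/y$. Let $\theta$ be the maximum of $\rho_k$ on $[\max\{1,1/y\},k]$, or $0$ if this interval is empty. Then $e\ge1-\theta/h$ by (a).

Put $k_0=K_0(y)$. We claim that $\rho_{k_0}(h)\le1$ for $h\ge1/y$. If $y\ge1/2$, this holds because $\rho_3(h)=1-(h-2)^2$. If $y<1/2$, write $x=1/y>2$. Then
\[
k_0=x+\frac12+\frac1{2(2x-3)}\le2x-1\qquad\text{and}\qquad\rho_{k_0}(x)=1.
\]
The parabola $\rho_{k_0}$ decreases beyond $(k_0+1)/2\le x$, which proves the claim. Monotonicity in $k$, together with $\rho_k(1)=0$, gives both assertions about $\theta$. Finally, $2\delta\le\min\{1,2(h-1)\}/h\le2/3$.

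(c) The function $g$ is continuous and tends to $0$ and $\infty$ at the two ends of $(0,\infty)$. Both of its one-sided derivatives are positive wherever $g\le y$, which gives the first assertion. This argument needs only $\rho_k(h)/h<1$ on $[\max\{1,1/y\},k]$. We showed that $\rho_k(h)/h\le2/3$ for all $h\ge\max\{1,1/y\}$, so by continuity the argument survives small changes of $k$ and $y$.
\end{proof}

The next lemma computes what it costs $B$ to give battlefields away.

\begin{lemma}\label{lem:remove}
Suppose $\kappa\le K_0(\gamma)$ and $\varnothing\ne P\subsetneq\cB$. Let $\Pi(\lambda)$ be $B$'s equilibrium payoff at ratio $\gamma$ when both players' values on $P$ are multiplied by $\lambda\in[0,1]$. Then $\Pi$ is continuous, and for all but finitely many $\lambda$,
\begin{equation}\label{eq:remove}
\Pi'(\lambda)=\frac1s\sum_{b\in P}a_b\Big[t_bw(t_b)-\frac{(t_b-\gamma)f(t_b)}{e}\Big]\ge0 .
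\end{equation}
Here $s$, $t_b$ and $e$ refer to the equilibrium of the rescaled game.
\end{lemma}

\begin{proof}
Let $R=\cB\setminus P$. The equilibrium $s_\lambda$ is the unique zero of $\Phi_R+\lambda\Phi_P$. It stays in a compact set by \eqref{eq:trange}, so it is continuous in $\lambda$.

If $s_\lambda$ takes some value twice, then $\Phi_R=\Phi_P=0$ at that value. In this case $s_\lambda$ is constant, and the formula is immediate. Otherwise $s_\lambda$ is a kink for only finitely many $\lambda$. At any other $\lambda$, we have $\dot\Phi_R+\lambda\dot\Phi_P=Ne$, where $N$ refers to the rescaled game. The implicit function theorem gives $d\log s_\lambda/d\lambda=-\Phi_P/(Ne)$. By \eqref{eq:der}, $\Pi'=V_P-\Phi_P/(se)$, which is the stated formula.

A bracket with $t_b\le\gamma$ is positive. If $t_b>\gamma$, then $1-\gamma/t_b\le1-1/h\le e$, so the bracket is at least $t_bw(t_b)-t_bf(t_b)\ge0$.
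\end{proof}

\subsection{Beneficial tokens}

Two functions describe the best first-order gain from a token, per unit of $A$'s value for the battlefield. The first applies when $A$ withdraws and the second when $A$ matches:
\begin{align*}
\Gamma_W(t,\psi)&=t(1-w(t))-1+\psi\,(t-\gamma)f(t),\\
\Gamma_M(t,\psi)&=(\gamma-1)^+-tw(t)+\psi\,(t-\gamma)f(t).
\end{align*}
The variable $\psi$ stands for $1/e$. The common last term is the effect of redeploying the resources that both players would have spent on the battlefield.

For $\gamma>1$ define
\[
t_\gamma=\begin{cases}2(\gamma-1)/\gamma,&\gamma\le2,\\ \big(\gamma+\sqrt{\gamma^2-2\gamma}\big)/2,&\gamma\ge2,\end{cases}
\qquad\text{so that}\qquad K(\gamma)=\min\{3,\gamma/t_\gamma\}.
\]
For such $\gamma$, $\Gamma_M(t,1)$ equals $\gamma-1-\gamma t/2$ if $t\le1$, and $-(2t^2-2\gamma t+\gamma)/(2t)$ if $t\ge1$. Therefore
\begin{equation}\label{eq:bait}
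\Gamma_M(t,1)>0\ \text{ for }t<t_\gamma,\qquad \Gamma_M(t,1)<0\ \text{ for }t>t_\gamma .
\end{equation}

\begin{lemma}\label{lem:neg}
Let $k>1$ and $\theta\in[0,1)$, and let $J\subset(0,\infty)$ be a compact interval on which $K>k$. There is $c>0$ such that $\Gamma_W(t,\psi)\le-c$ and $\Gamma_M(t,\psi)\le-c$ whenever
\[
\gamma\in J,\qquad 1\le h\le k,\qquad \gamma/k\le t\le\gamma h,\qquad 1\le\psi\le(1-\theta/h)^{-1}.
\]
\end{lemma}

\begin{proof}
By compactness it suffices to show that both functions are negative.

Suppose $t\ge\gamma$. Then $\psi(1-\gamma/t)\le(1-1/h)/(1-\theta/h)<1$, so the last term of each function is less than $tf(t)$. By \eqref{eq:elem}, $\Gamma_W<0$ and $\Gamma_M<(\gamma-1)^+-(t-1)^+\le0$.

Suppose $t<\gamma$. Then $\Gamma_W<-1/2$ and $\Gamma_M(t,\psi)\le\Gamma_M(t,1)$. If $\gamma\le1$, the last quantity equals $-\gamma f(t)<0$. If $\gamma>1$, it is negative by \eqref{eq:bait}, since $t\ge\gamma/k>t_\gamma$.
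\end{proof}

Above the threshold, one of the two functions can be made positive. The size of the token can then be tuned so that $A$ benefits too, which we will need in Section \ref{sec:gradual}.

\begin{lemma}\label{lem:seed}
Let $\kappa>K(\gamma)$ and $\varepsilon>0$. There is a game with budget ratio $\gamma$, spread $\kappa$, and at most three battlefields, each of ratio $\rl$ or $\rh$, together with a pre-commitment of size at most $\varepsilon$ to one battlefield, for which the following holds. For suitable equilibria of the nominal game and of the two continuation games, $A$ has a unique optimal response, and both players earn strictly more than in the nominal equilibrium.
\end{lemma}

\begin{proof}
We start from a set $R$, chosen below, for which $s=1$ is not a kink and
\[
g_R(1)=\gamma,\qquad D_R(1)=1,\qquad e:=e_R(1)>0.
\]
Add a battlefield with $a_b=\alpha$ and $r_b=t$, and pre-commit $p=\mu e\alpha$ to it. We fix $\mu\ge0$ and let $\alpha\to0$.

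Since $\dot\Phi_R(1)=\gamma e>0$, each of the three games has an equilibrium $s=1+O(\alpha)$, and we use these. Up to $O(\alpha^2)$, the value of $g_R(s)$ is
\[
\gamma-\alpha(t-\gamma)f(t)\ \text{ (nominal)},\qquad \gamma-p\ \text{ (withdrawal)},\qquad \gamma+(\gamma-1)p\ \text{ (match)}.
\]
By \eqref{eq:der}, $dU_R/dg_R=1/(\gamma e)$ and $dV_R/dg_R=1/e$ at $s=1$. Thus matching earns $A$ the amount $(1-\mu)\alpha+O(\alpha^2)$ more than withdrawing. For small $\alpha$, it withdraws if $\mu>1$ and matches if $\mu<1$. Write player $i$'s improvement over the nominal equilibrium as $\alpha G_i+O(\alpha^2)$. The same derivatives give
\begin{align}
\mu>1:\quad&G_B=\Gamma_W(t,1/e)+1-\mu, & G_B+\gamma G_A&=(t-\gamma)(1-w(t)),\label{eq:GW}\\
\mu<1:\quad&G_B=(\gamma-1)\mu-tw(t)+(t-\gamma)f(t)/e, & G_B+\gamma G_A&=(\gamma-t)w(t).\label{eq:GM}
\end{align}

\emph{Case $\gamma\le3-\sqrt3$.} Here $\kappa>3$, so $\rho_\kappa(2)>1$, and the equation $\rho_\kappa(h)=1$ has roots $1<h_-<2<h_+<\kappa$. If $\gamma\le1$, then $h_+>1/\gamma$. This is clear for $\gamma\ge1/2$, and for $\gamma<1/2$ it follows from $\rho_\kappa(1/\gamma)>\rho_{K(\gamma)}(1/\gamma)=1$. Take $h$ slightly below $h_+$ if $\gamma\le1$, and slightly above $h_-$ if $\gamma>1$. In the latter case $\gamma h<2\gamma<\kappa$. Either way,
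\[
1<h<\kappa,\qquad \gamma h/\kappa<1<\gamma h,\qquad 1<\rho_\kappa(h)<h .
\]
Let $R$ consist of two battlefields with ratios $\gamma h/\kappa$ and $\gamma h$. Since $\gamma$ lies strictly between these ratios, their values can be chosen so that $g_R(1)=\gamma$ and $D_R(1)=1$. Lemma \ref{lem:e}(a) gives $e=1-\rho_\kappa(h)/h\in(0,1-1/h)$. For $t=\gamma h$ we obtain
\[
\Gamma_W(t,1/e)=-\frac12+\frac{1-1/h}{2e}>0.
\]
Take $\mu$ slightly below $1+\Gamma_W(t,1/e)$. By \eqref{eq:GW}, $G_B$ is small and positive, and hence $G_A>0$.

\emph{Case $\gamma>3-\sqrt3$.} Let $R$ be one battlefield of ratio $\gamma$, so that $e=1$, and let $t=\gamma/\kappa<t_\gamma$. The expression for $G_B$ in \eqref{eq:GM} is negative at $\mu=0$. At $\mu=1$ it equals $\Gamma_M(t,1)$, which is positive by \eqref{eq:bait}. Choose $\mu\in(0,1)$ so that $G_B$ is small and positive. Since $t<\gamma$, \eqref{eq:GM} gives $G_A>0$.
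\end{proof}

We can now state the threshold theorem.

\begin{theorem}\label{thm:token}
Let $\gamma>0$ and $k>1$.
\begin{enumerate}
\item[(i)] If $k<K(\gamma)$, there is $\varepsilon>0$ with the following property. In every game with spread at most $k$ and budget ratio within $\varepsilon$ of $\gamma$, every pre-commitment of size at most $\varepsilon$ has negative gain, under every optimal response.
\item[(ii)] If $k>K(\gamma)$, then for every $\varepsilon>0$ there is a game with budget ratio $\gamma$, spread at most $k$, and at most three battlefields, in which some pre-commitment of size at most $\varepsilon$ has a unique optimal response and gives both players strictly more than their nominal payoffs.
\end{enumerate}
In both parts, the nominal game and all continuation games have unique equilibrium payoffs.
\end{theorem}

Part (ii) is Lemma \ref{lem:seed} with $\kappa$ slightly above $K(\gamma)$, where Lemma \ref{lem:e}(c) gives uniqueness. Part (i) is proved in the Appendix. It needs more than Lemma \ref{lem:neg}, because a pre-commitment of small size may cover battlefields of large value, may combine bait with deterrence, and may move the equilibrium across kinks.

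For a sufficiently weak player, the restriction on size can be removed.

\begin{theorem}\label{thm:weak}
Let $\gamma\le1/2$.
\begin{enumerate}
\item[(i)] If $\kappa\le K(\gamma)$, no pre-commitment of any size is beneficial. If $\kappa<K(\gamma)$, every pre-commitment has negative gain.
\item[(ii)] For every $k>K(\gamma)$ there is a three-battlefield game with budget ratio $\gamma$ and spread at most $k$ in which $B$ strictly increases its unique equilibrium payoff by giving one battlefield to $A$ for free.
\end{enumerate}
\end{theorem}

The proof is also in the Appendix.

\subsection{Discussion}

In the examples of Theorem \ref{thm:token}(ii), the battlefield that receives the token shrinks with $\varepsilon$, and so does the gain. The next section shows how such a gain can be amplified.

The restriction on size in Theorem \ref{thm:token}(i) cannot be removed for all $\gamma$. For $\gamma>1$, large pre-commitments can be beneficial even when $\kappa=1$ \cite[Theorem 2.1]{source}. For $\gamma=1$, take $(a_1,a_2)=(0.49,1)$ and $(r_1,r_2)=(1.75,0.7)$, so that $\kappa=5/2<K(1)$. The nominal equilibrium is $s=1$, and it pays $B$ exactly $0.8575$. If $B$ pre-commits $0.99$ to battlefield 1, then $A$ earns $0.99$ by matching and $0.995$ by withdrawing. It withdraws, and $B$ earns $0.861$.

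\section{Gradual pre-commitments}\label{sec:gradual}

When $\kappa>1$, the nominal game is inefficient, because each player wins every battlefield with positive probability. Both would prefer a suitable division of the battlefields. The obstacle is that $A$ can seize any battlefield held by a token. We determine when proceeding in steps overcomes this obstacle.

\subsection{Self-enforcing schedules}

A \emph{subdivision} of a game cuts each battlefield into finitely many pieces, where each piece carries the same fraction of both players' values. By Fact \ref{fact:kr}, this does not change the equilibrium payoffs. The \emph{feasible} payoff pairs are
\[
F=\Big\{\Big(\sum_ba_b(1-\omega_b),\ \sum_ba_br_b\omega_b\Big):\omega\in[0,1]^n\Big\}.
\]

On a given subdivision, play proceeds in rounds with publicly observed actions. A \emph{state} $\sigma$ lists the undecided pieces and the remaining budgets. In each round, $B$ either starts the battle or announces a pre-commitment on undecided pieces. After an announcement, the players simultaneously decide whether to start the battle. If neither does, stages 1 and 2 of Section \ref{sec:model} are carried out, and the next round begins. The \emph{battle} is the Lotto game at the current state, and it ends the interaction. We require the total amount pre-committed to stay below $\min\{1,\gamma\}$, so that both budgets remain positive.

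Let $\lo_i(\sigma)$ be player $i$'s lowest equilibrium payoff in the battle at $\sigma$, or $0$ if no pieces remain. A \emph{schedule} is a nonempty finite sequence of pre-commitments and responses, followed by an equilibrium of the final battle. Its \emph{size} is the total amount pre-committed.

\begin{definition}
Consider a round of a schedule that begins at state $\sigma$, and let $u_i$ be player $i$'s payoff from that round onward. The schedule is \emph{self-enforcing} if in every round
\begin{align}
u_i&\ge\lo_i(\sigma)\qquad\text{for }i=A,B,\label{eq:S1}\\
u_A&\ge a_{M'}+\lo_A(\sigma_{M'})\qquad\text{for every unscheduled response }M',\label{eq:S2}
\end{align}
where $\sigma_{M'}$ is the state reached by the response $M'$.
\end{definition}

A schedule is self-enforcing exactly when it is the path of a subgame perfect equilibrium with no randomization before the battle. The conditions are necessary because each player can force the battle. For sufficiency, let both players start the battle at every opportunity after a deviation, and let them play the equilibrium that is worst for the first deviator. Neither can then postpone the battle alone. If a further pre-commitment is nevertheless carried out, $A$ responds optimally in anticipation of the battle. Conditions \eqref{eq:S1} and \eqref{eq:S2} say that no first deviation pays.

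\subsection{An all-or-nothing law}

\begin{theorem}\label{thm:gradual}
Fix a game with budget ratio $\gamma$ and spread $\kappa$. Let $\lo_A,\lo_B$ be the lowest nominal equilibrium payoffs.
\begin{enumerate}
\item[(i)] If $\kappa<K(\gamma)$, there is $\bar p>0$, depending only on $\gamma$ and $\kappa$, such that no subdivision has a self-enforcing schedule of size at most $\bar p$. If also $\gamma\le1/2$, no subdivision has any self-enforcing schedule.
\item[(ii)] Suppose $\kappa>K(\gamma)$. Let $\bar p>0$, and let $v\in F$ satisfy $v_A>\lo_A$ and $v_B>\lo_B$. There is a constant $C$ such that, for every $\varepsilon\in(0,1/2)$, some subdivision has a self-enforcing schedule with size at most $\bar p$, at most $C\log(1/\varepsilon)$ rounds, payoffs within $\varepsilon$ of $v$, and a final battle over at most a fraction $\varepsilon$ of each battlefield.
\item[(iii)] There is $c\in(0,1)$, depending only on $\gamma$ and $\kappa$, such that every self-enforcing schedule with $j$ rounds and size at most $\frac12\min\{1,\gamma\}$ leaves at least a fraction $c^j$ of $A$'s total value to the final battle.
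\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider the last round of a self-enforcing schedule, and rescale $A$'s current budget to $1$. The current game has spread at most $\kappa$. If $\bar p$ is small, its budget ratio is close to $\gamma$ and the last pre-commitment is small. The relevant equilibria are then unique. Hence \eqref{eq:S2} says that $A$'s response is optimal, and \eqref{eq:S1} says that the gain is nonnegative. This contradicts Theorem \ref{thm:token}(i). If $\gamma\le1/2$, the budget ratio never increases. Since $K$ is nonincreasing, Theorem \ref{thm:weak}(i) gives the same contradiction for every size.

(ii) We build the schedule backwards. For nonzero $z\in\mathbb R^n_+$, let \emph{game $z$} have the original budgets, with both values of battlefield $b$ multiplied by $z_b$. Write $F(z)$ for its feasible set and $\lo(z)$ for its pair of lowest equilibrium payoffs. Call $u$ \emph{attainable at $z$} if it is the payoff pair of a self-enforcing schedule of size at most $\bar p$ on a subdivision of game $z$. All these notions are preserved when $z$ and the payoffs are multiplied by a common positive factor. Inequalities between vectors are componentwise.

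\emph{Step 1: adding a round.} Let $u$ be attainable at $z$, let $d\ge0$ be nonzero, and let $v'\in F(d)$. Then $u+v'$ is attainable at $z+d$ provided that
\begin{equation}\label{eq:extend}
u+v'\ge\lo(z+d)\qquad\text{and}\qquad u_A+v'_A\ge a\cdot d+\lo_A(z).
\end{equation}
Indeed, cut $d$ into the two players' shares under $v'$. In a new first round, $B$ pre-commits zero to all these pieces, and $A$ matches only its own share. Every response leads to the same state, and none collects more than $a\cdot d$ in this round. So \eqref{eq:extend} implies \eqref{eq:S1} and \eqref{eq:S2}.

\emph{Step 2: changing the payoffs.} Let $u>\lo(z)$ be attainable at $z$, and let $v'\in F(z)$ satisfy $v'>\lo(z)$. Choose $\zeta>0$ with
\[
\zeta\,a\cdot z\le\min\{u_A,v'_A\}-\lo_A(z).
\]
Apply Step 1 with $d=\zeta z$ and the pair $\zeta v'$, and rescale. This shows that $(u+\zeta v')/(1+\zeta)$ is attainable at $z$. The same $\zeta$ works at every point of the segment from $u$ to $v'$. Therefore
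\begin{equation}\label{eq:ray}
v'+(1+\zeta)^{-j}(u-v')
\end{equation}
is attainable at $z$ with $j$ additional rounds, and the final battle shrinks by the factor $(1+\zeta)^{-j}$.

\emph{Step 3: a path of games.} Number the battlefields so that $r_1=\rl$ and $r_n=\rh$. After rescaling $B$'s values, the game of Lemma \ref{lem:seed} is a subdivision of a game $z^0$ whose positive coordinates are exactly $1$ and $n$. That lemma provides an equilibrium $s^0$ of game $z^0$, and an attainable pair that strictly exceeds the payoffs of $s^0$.

Let $s^1$ be an equilibrium of the original game $\mathbf 1=(1,\dots,1)$, and put $s(\lambda)=(1-\lambda)s^0+\lambda s^1$ for $\lambda\in[0,1]$. At both endpoints, $\gamma$ is a mean of the $t_b$ that gives positive weight to battlefields $1$ and $n$. It follows that
\[
s(\lambda)\rl<\gamma<s(\lambda)\rh\qquad\text{for all }\lambda\in[0,1].
\]
So battlefield $1$ contributes a negative term to $\Phi(s(\lambda))$, and battlefield $n$ a positive term. Start from the game $(1-\lambda)z^0+\lambda\mathbf 1$. If its value of $\Phi(s(\lambda))$ is positive, increase coordinate $1$ until that value is zero. If it is negative, increase coordinate $n$ instead. Call the result $z(\lambda)$.

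The path $z(\lambda)$ is continuous and runs from $z^0$ to $\mathbf 1$. Its coordinates $1$ and $n$ are bounded away from zero, and all its other coordinates equal $\lambda$. By construction, $s(\lambda)$ is an equilibrium of game $z(\lambda)$. Its payoff pair $\pi(\lambda)$ is continuous in $\lambda$, and $\pi(\lambda)\ge\lo(z(\lambda))$.

Along the path, the winning probabilities on battlefields $1$ and $n$ stay in a compact subset of $(0,1)$. Changing them moves the payoff pair in the independent directions $(-1,\rl)$ and $(-1,\rh)$. Hence there is $\beta>0$ such that
\begin{equation}\label{eq:room}
\pi(\lambda)+(2\beta,2\beta)\in F(z(\lambda))\qquad\text{for all }\lambda .
\end{equation}

\emph{Step 4: moving along the path.} Call $\lambda$ \emph{good} if some $u>\pi(\lambda)$ is attainable at $z(\lambda)$. We know that $0$ is good. Fix $\xi>0$ with $\xi\pi(\lambda)<(\beta/2,\beta/2)$ for all $\lambda$. By uniform continuity and the form of the coordinates of $z(\lambda)$, there is $\tau>0$ such that $0\le\lambda'-\lambda\le\tau$ implies
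\[
d:=(1+\xi)z(\lambda')-z(\lambda)\ge0,\qquad d\neq0,\qquad (1+\xi)\pi(\lambda')<\pi(\lambda)+(\beta,\beta).
\]
Suppose $\lambda$ is good. By Step 2 and \eqref{eq:room}, some $u\ge\pi(\lambda)+(\beta,\beta)$ is attainable at $z(\lambda)$. Give all of $d$ to $A$, that is, take $v'=(a\cdot d,0)$. Both conditions in \eqref{eq:extend} hold, and $u+v'>(1+\xi)\pi(\lambda')$. Dividing by $1+\xi$ shows that $\lambda'$ is good.

After finitely many such steps, we find that $1$ is good. So some $u>\lo(\mathbf 1)$ is attainable in the original game, by a schedule that does not depend on $\varepsilon$. Apply \eqref{eq:ray} with $v'=v$ and $j$ a sufficiently large multiple of $\log(1/\varepsilon)$.

(iii) Consider a round in which $A$ matches $M$, withdraws from $W$, and leaves $R$ undecided. We have $u_A\le a_M+a_R$. If $W$ is nonempty, \eqref{eq:S2} with $M'=M\cup W$ gives $u_A\ge a_M+a_W$. So $a_W\le a_R$ in every case, and $u_B\le2\rh a_R$.

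The budget ratio is always at least $\gamma/2$. By \eqref{eq:trange} and \eqref{eq:S1},
\[
u_B\ge\rl\,w\big(\gamma/(2\kappa)\big)\,a_{M\cup W\cup R}.
\]
Thus each round leaves undecided at least the fraction $c=w(\gamma/(2\kappa))/(2\kappa)$ of $A$'s remaining value.
\end{proof}

By \eqref{eq:room}, the targets in part (ii) always include Pareto efficient ones. In the constructed schedules, only the last round uses any resources. The small mutual benefit of that round supports all the earlier ones.

As an example, take the game of \cite{source} with equal budgets and valuations $(1/3,2/3)$ for $A$ and $(2/3,1/3)$ for $B$. Here $\kappa=4>K(1)$. The equilibrium $s=1$ is unique, since $\rho_4(h)/h\le2/3$, and it pays $7/12$ to each player. Token schedules can bring both payoffs arbitrarily close to $2/3$. They can also bring $B$'s payoff arbitrarily close to $17/24$, an increase of about $21\%$, without harming $A$.

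\section{Conclusion}

We determined, for every budget ratio, how large the spread of valuations must be before arbitrarily small pre-commitments can pay. For a player outnumbered at least two to one, the same threshold applies to pre-commitments of every size. With divisible battlefields and repeated rounds, it separates the games in which no token schedule is self-enforcing from those in which tokens can sustain an almost efficient division.

Three questions remain open here. We have not determined the threshold for unrestricted sizes when $1/2<\gamma\le1$. We settled the boundary case $\kappa=K(\gamma)$ only for a single round with $\gamma\le1/2$. Finally, Theorem \ref{thm:gradual}(ii) asserts the existence of equilibria, and an immediate battle is always an equilibrium too. Its proof uses the simultaneous decision to start the battle to make threats credible, and we do not know whether the conclusion holds when only $B$ can end the rounds.

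\begin{thebibliography}{99}
\bibitem{source} K. Paarporn, R. Chandan, D. Kovenock, M. Alizadeh, and J. R. Marden, ``Strategically revealing intentions in General Lotto games,'' arXiv:2110.12099, 2021.
\bibitem{hand} R. Chandan, K. Paarporn, and J. R. Marden, ``When showing your hand pays off: Announcing strategic intentions in Colonel Blotto games,'' arXiv:2002.11648, 2020.
\bibitem{concession} R. Chandan et al., ``The art of concession in General Lotto games,'' Economic Science Institute working paper, Chapman University, 2021.
\bibitem{bgk} J. I. Bulow, J. D. Geanakoplos, and P. D. Klemperer, ``Multimarket oligopoly: Strategic substitutes and complements,'' \emph{Journal of Political Economy}, vol.~93, 1985.
\bibitem{reinforce} K. Paarporn, R. Chandan, M. Alizadeh, and J. R. Marden, ``Reinforcement strategies in General Lotto games,'' arXiv:2308.14299, 2023.
\bibitem{capabilities} K. Paarporn and P. N. Brown, ``Strategically revealing capabilities in General Lotto games,'' arXiv:2211.14907, 2022.
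\bibitem{liu} Y. Liu, B. Ni, W. Shen, Z. Wang, and J. Zhang, ``Stackelberg vs.\ Nash in the Lottery Colonel Blotto game,'' in \emph{Proc.\ IJCAI}, 2025; arXiv:2410.07690.
\bibitem{survey} K. Paarporn and J. R. Marden, ``Move over, Prisoner's Dilemma: Colonel Blotto has arrived,'' arXiv:2603.25979, 2026.
\bibitem{kr} D. Kovenock and B. Roberson, ``Generalizations of the General Lotto and Colonel Blotto games,'' \emph{Economic Theory}, vol.~71, pp.~997--1032, 2021.
\bibitem{schelling} T. C. Schelling, \emph{The Strategy of Conflict}. Harvard University Press, 1960.
\bibitem{marx} L. M. Marx and S. A. Matthews, ``Dynamic voluntary contribution to a public project,'' \emph{Review of Economic Studies}, vol.~67, 2000.
\bibitem{pitchford} R. Pitchford and C. M. Snyder, ``A solution to the hold-up problem involving gradual investment,'' \emph{Journal of Economic Theory}, vol.~114, 2004.
\bibitem{bk} J.-P. Beno\^it and V. Krishna, ``Finitely repeated games,'' \emph{Econometrica}, vol.~53, 1985.
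\bibitem{vu} D. Q. Vu, P. Loiseau, and A. Silva, ``Approximate equilibria in generalized Colonel Blotto and generalized Lottery Blotto games,'' arXiv:1910.06559, 2019.
\end{thebibliography}

\section*{Appendix}

Both proofs use the following notation. Suppose that $R$ is nonempty and $p<\min\{1,\gamma\}$. For budget ratios $y$ covered by Lemma \ref{lem:e}(c), let $s(y)$ be the unique equilibrium on $R$, and put $\hat U(y)=U_R(s(y))$ and $\hat V(y)=V_R(s(y))$. By \eqref{eq:der},
\begin{equation}\label{eq:hat}
\hat U'=\frac{D_R}{ye},\qquad \hat V'=\frac{D_R}{se}=\frac ys\,\hat U' .
\end{equation}
The budget ratios after $A$ matches nothing, $M$, and all of $P$ are, respectively,
\[
y_-=\gamma-p\ \le\ y_0=\frac{\gamma-p}{1-p_M}\ \le\ y_1=\frac{\gamma-p}{1-p}.
\]
An optimal response $M$ is at least as good for $A$ as $P$ and as $\varnothing$. Therefore
\begin{equation}\label{eq:IC}
a_W\le\hat U(y_1)-\hat U(y_0),\qquad a_M\ge\hat U(y_0)-\hat U(y_-).
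\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:token}(i)]
Choose a compact interval $J$ with the given budget ratio in its interior, and a number $\bar y>\max J$, such that $K(\bar y)>k$. Let $\theta=\theta(k,\bar y)<1$ be given by Lemma \ref{lem:e}. From now on, $\gamma$ denotes an arbitrary point of $J$. All constants, including those in $O(\cdot)$, depend only on $k$, $J$ and $\bar y$. For small $p$, every budget ratio that can occur is at most $\bar y$, so all equilibria are unique.

Rescale the players' values so that $a_\cB=1$ and the nominal equilibrium is $s=1$. Then $r_b\in[\gamma/k,\gamma k]$ by \eqref{eq:trange}. If $R$ is empty, $A$ matches everything and $B$ earns nothing, so assume that $R$ is nonempty. Put $\alpha=a_P>0$. The gain is
\[
G=\sum_{b\in W}a_br_b+\hat V(y_0)-V_\cB(1).
\]
We assume $G\ge0$ and derive a contradiction for small $p$.

\emph{Step 1: $\alpha=O(p)$.} By Lemmas \ref{lem:e} and \ref{lem:neg}, each bracket in \eqref{eq:remove} equals $(\gamma-1)^+-\Gamma_M(t_b,1/e)\ge c$. The number $s$ in that formula is at most $k^2$ by \eqref{eq:trange}. Integrating over $\lambda$ gives
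\[
V_\cB(1)-\hat V(\gamma)\ge c\alpha/k^2.
\]
The derivatives \eqref{eq:hat} are $O(1)$ near $\gamma$, and $y_0,y_1=\gamma+O(p)$. Hence $\hat V(y_0)=\hat V(\gamma)+O(p)$, and \eqref{eq:IC} gives $a_W=O(p)$. It follows that $0\le G\le O(p)-c\alpha/k^2$. So $\alpha=O(p)$, and in particular $p>0$.

\emph{Step 2: first-order expansion.} Since $a_R=1-O(p)$, the number $D:=D_R(1)$ lies between two positive constants. Let $y_*=g_R(1)$. From $\Phi_\cB(1)=0$ we get
\begin{equation}\label{eq:ystar}
D\,(\gamma-y_*)=\sum_{b\in P}a_b(r_b-\gamma)f(r_b)=O(\alpha).
\end{equation}
Let $I$ be the smallest interval containing $y_-$, $y_1$, $y_*$ and $\gamma$. It has length $O(p)$. Since $s(y_*)=1$ and $e\ge1/3$, we have $s(y)=1+O(p)$ on $I$. Put
\[
\psi(y)=\frac1{e_R(s(y))}\in[1,3],\qquad \Psi(y)=D\int_\gamma^y\psi(x)\,dx.
\]
By \eqref{eq:hat}, for $y\in I$,
\begin{equation}\label{eq:lin}
\gamma\big(\hat U(y)-\hat U(\gamma)\big)=\Psi(y)+O(p^2),\qquad \hat V(y)-\hat V(\gamma)=\Psi(y)+O(p^2).
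\end{equation}

\emph{Step 3: kinks do not help $B$.} Let $y<y'$ lie in $I$, and compare the sum $\delta=\sum_Hq_b(t_b/g-1)$ at $s(y)$ and at $s(y')$. A term present at both points changes by $q_b\,O(p)$. A battlefield that enters $H$ in between has $t_b=1+O(p)$, so it adds $q_b(1/\gamma-1+O(p))$. No battlefield leaves $H$. Thus $\delta$ changes by a nonnegative multiple of $1-\gamma$, plus $O(p)$. Consequently,
\[
(1-\gamma)\big(\psi(y')-\psi(y)\big)\ge-O(p).
\]
The point $\gamma-(1-\gamma)p$ lies between $\gamma$ and $y_1$, within $O(p^2)$ of $y_1$. Therefore
\begin{equation}\label{eq:kink}
\Psi(y_1)-(1-\gamma)\Psi(y_-)
=-D(1-\gamma)\int_0^p\big[\psi(\gamma-(1-\gamma)x)-\psi(\gamma-x)\big]dx+O(p^2)\le O(p^2).
\end{equation}

\emph{Step 4: $\alpha=O(p^2)$.} Let $\Delta=\Psi(y_0)-\Psi(y_-)$. By \eqref{eq:IC} and \eqref{eq:lin},
\begin{equation}\label{eq:Delta}
0\le\Delta\le\gamma a_M+O(p^2).
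\end{equation}
Using \eqref{eq:IC}, \eqref{eq:lin} and then \eqref{eq:kink},
\[
\gamma a_W\le\Psi(y_1)-\Psi(y_0)+O(p^2)\le-\gamma\Psi(y_0)+(\gamma-1)\Delta+O(p^2).
\]
Together these give
\begin{equation}\label{eq:Psi0}
\Psi(y_0)\le-a_W+(\gamma-1)^+a_M+O(p^2).
\end{equation}
Since $V_\cB(1)=V_P(1)+\hat V(y_*)$, the gain can be written as
\begin{equation}\label{eq:Glin}
G=\sum_{b\in W}a_br_b(1-w(r_b))-\sum_{b\in M}a_br_bw(r_b)+\Psi(y_0)-\Psi(y_*)+O(p^2).
\end{equation}
We have $-\Psi(y_*)=\bar\psi D(\gamma-y_*)$ for some $\bar\psi$ between the infimum and supremum of $\psi$ on $I$. Substituting \eqref{eq:ystar} and \eqref{eq:Psi0} yields
\[
G\le\sum_{b\in W}a_b\Gamma_W(r_b,\bar\psi)+\sum_{b\in M}a_b\Gamma_M(r_b,\bar\psi)+O(p^2).
\]
Let $h_0=\rh/\gamma\in[1,k]$, so that $\gamma/k\le r_b\le\gamma h_0$. On $I$ we have $h=h_0+O(p)$. For small $p$, Lemma \ref{lem:e} therefore gives $1\le\bar\psi\le(1-\theta'/h_0)^{-1}$, where $\theta'=(1+\theta)/2$. Lemma \ref{lem:neg}, applied with $\theta'$, now gives $0\le G\le-c'\alpha+O(p^2)$ for a constant $c'>0$. Hence $\alpha=O(p^2)$.

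\emph{Step 5: the contradiction.} Both sums in \eqref{eq:Glin} are now $O(p^2)$. So are $\Psi(y_*)$ and $\Delta$, by \eqref{eq:ystar} and \eqref{eq:Delta}. Since $\psi\ge1$,
\[
G=\Psi(y_-)+O(p^2)\le-Dp+O(p^2),
\]
which is negative for small $p>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
(i) Every budget ratio that can occur is at most $\gamma$, so all equilibria are unique. If $R$ is empty or $p=\gamma$, then $A$ matches everything and $B$ earns nothing. Assume that neither holds.

\emph{Step 1: removing the matched battlefields.} Put
\[
\gamma'=\frac{\gamma-p_M}{1-p_M}\le\gamma,\qquad p'=\frac{p_W}{1-p_M}<\gamma',
\]
so that $y_0=\gamma'-p'$ and $y_1=(\gamma'-p')/(1-p')$. By Lemma \ref{lem:remove}, $B$'s nominal payoff is at least its equilibrium payoff on $W\cup R$ at ratio $\gamma$. By Lemma \ref{lem:neg}, this inequality is strict if $M\ne\varnothing$ and $\kappa<K(\gamma)$. By Lemma \ref{lem:e}(c), the latter payoff is at least the equilibrium payoff on $W\cup R$ at ratio $\gamma'$. If $W$ is empty, this last payoff is exactly what $B$ earns, and we are done.

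Suppose $W$ is nonempty. It suffices to show that $B$ earns strictly less than its equilibrium payoff on $W\cup R$ at ratio $\gamma'$. Since $\kappa\le K(\gamma)\le K(\gamma')$, we may drop the primes. We retain only the first inequality in \eqref{eq:IC}, which forces $p>0$. Set
\[
m=\gamma-p/2,\qquad s_m=s(m),\qquad T=s_m\rh .
\]
We have $y_1=\gamma-p(1-\gamma)/(1-p)\le m$, because $\gamma\le1/2$.

\emph{Step 2: two monotone quantities.} In this step all quantities refer to $R$, on the range $g_R\le\gamma$. We claim that $N/e$ is nondecreasing in $s$. We also claim that $Q=Dh/(h-1)$ is nondecreasing, provided that some $b\in R$ has $r_b<\rh$, in which case $h>1$ for all $s$.

If $H$ is empty, then $q=\delta=0$. Otherwise every $b\in H$ has $t_b/g\ge2$, so $h\ge2$ and $q\le\delta$. Lemma \ref{lem:e}(b) then gives $q\le\delta\le1/(2h)\le1/4$. In both cases, \eqref{eq:der} yields
\[
\frac{\dot Q}{Q}=1-2q-\frac{2\delta}{h-1}\ge0,
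\]
and $Q$ is continuous.

Between kinks, $\dot\eta=-2\eta(1-\eta)$ and $\dot q=-2q(1-q)$. Since $4\delta\le1\le2e$,
\[
\dot e=4\delta(1-\eta-q)\le2e(1-\eta)=e\dot N/N .
\]
At a kink, a battlefield enters $H$ with $t_b/g=1/g>1$, so $e$ jumps down. This proves both claims.

\emph{Step 3: the equilibrium $s^*$ on $W\cup R$ exceeds $s_m$.} By Lemma \ref{lem:e}(c), it suffices to show that $\Phi_R(s_m)+\Phi_W(s_m)<0$. Write $D_m=D_R(s_m)$. Then, using \eqref{eq:elem},
\[
\Phi_R(s_m)=-\tfrac12D_m\,p,\qquad \Phi_W(s_m)\le\tfrac12a_W(1-\gamma/T)^+ .
\]
So we may assume $T>\gamma$. Then $h=T/m>1$ at $s_m$, and Step 2 applies to $Q$. Lemma \ref{lem:e}(b) gives $D_R/e\le Q$. Hence, by \eqref{eq:IC} and \eqref{eq:hat},
\[
a_W\le\int_{y_0}^{y_1}\frac{D_R}{e}\,\frac{dy}{y}\le\frac{D_mT}{T-m}\,\log\frac1{1-p}.
\]
Next, $T\le K(\gamma)m$ and $K(\gamma)\ge3$, while $(K(\gamma)-1)\gamma=2(1-\gamma)^2/(2-3\gamma)\le1$. It follows that $T-\gamma\le1-p$, and so
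\[
\log\frac1{1-p}<p+\frac{p^2}{2(1-p)}\le p+\frac{p^2}{2(T-\gamma)}=p\,\frac{T-m}{T-\gamma}.
\]
The last two displays give $a_W(1-\gamma/T)<D_m\,p$, as required.

\emph{Step 4: comparing payoffs.} By \eqref{eq:hat}, the derivative of $\hat U$ with respect to $-1/y$ is $N_R/e$. By Step 2, $\hat U$ is therefore convex in $-1/y$. We have $y_0<y_1\le m$, and
\[
\frac1{y_0}-\frac1{y_1}=\frac p{y_0},\qquad \frac1{y_0}-\frac1m=\frac p{2my_0}.
\]
Convexity and \eqref{eq:IC} give
\[
\hat U(m)-\hat U(y_0)\ge\frac{\hat U(y_1)-\hat U(y_0)}{2m}\ge\frac{a_W}{2m}.
\]
Since $e\le1$, the ratio $y/s(y)$ is nonincreasing. So \eqref{eq:hat} and \eqref{eq:elem} give
\[
\hat V(m)-\hat V(y_0)\ge\frac m{s_m}\cdot\frac{a_W}{2m}=\frac{a_W}{2s_m}\ge\sum_{b\in W}a_br_b\big(1-w(s_mr_b)\big).
\]
Rearranging and using Step 3, $B$'s payoff satisfies
\[
\sum_{b\in W}a_br_b+\hat V(y_0)\le V_{W\cup R}(s_m)<V_{W\cup R}(s^*).
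\]

(ii) Take $\kappa\in(K(\gamma),k]$ so close to $K(\gamma)$ that Lemma \ref{lem:e}(c) still gives uniqueness and $e_0:=1-\gamma\rho_\kappa(1/\gamma)$ is positive. Since $\rho_\kappa(1/\gamma)>1$, we have $1/\gamma<\kappa$ and $e_0<1-\gamma$.

Use the three-battlefield construction in the proof of Lemma \ref{lem:seed}, now with $h$ slightly above $1/\gamma$, $t=\gamma h$, and $\mu=0$. The pre-commitment has size zero, and $A$ takes the battlefield. As $h$ decreases to $1/\gamma$, we have $t\to1$ and $e\to e_0$. By \eqref{eq:GM},
\[
G_B\longrightarrow-\frac12+\frac{1-\gamma}{2e_0}>0 .
\]
Fix $h$ for which $e>0$ and $G_B>0$, and then take $\alpha$ small.
\end{proof}

\end{document}
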